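# Incompatible Refinements of PJR+ and EJR+: Where the Proportionality Hierarchy Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Peters (2026) showed that four mild axioms force a proportionality notion to refine PJR+, and that independence of approval swaps then forces it to refine EJR+. We study how far these results can be improved. Call a notion *admissible* if it satisfies their four axioms, is witness-based, extends lower quota, and is always satisfiable. We prove that every monotone, cohesiveness-based notion that lets some group of at most half of the voters reject a PJR+ committee is incompatible with an admissible notion: on some instance, no committee satisfies both. The same holds for EJR+ when independence of approval swaps is imposed on both notions. Some bound on the group size is necessary. We then show that severe conflicts persist when the admissible notion is itself cohesiveness-based. For every committee size $k\ge4$, such a notion can force all utilities to be at most $3$ on an instance where all voters could have utility at least $k-1$. This gap is optimal up to a constant factor. Finally, we exhibit two incompatible admissible notions that are both cohesiveness-based and independent of approval swaps.

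## 1 Introduction

In *approval-based multiwinner voting*, each voter names the candidates she approves, and a committee of $k$ candidates has to be selected. A central aim is that groups of voters are represented in proportion to their size. This aim is formalized by *proportionality notions*, which declare each committee to be acceptable or not. Prominent examples are extended justified representation (EJR) and the core (Aziz et al., 2017), as well as PJR+ and EJR+ (Brill and Peters, 2023).

These notions differ in strength, but they do not conflict. Becker, Greger, and Peters (2026) recently proved that a common refinement of all of them, called core+, can always be satisfied. It is thus tempting to regard proportionality as a single hierarchy, in which any two sensible and achievable requirements can be met together.

The framework of Dong and Peters (2026) gives a precise meaning to "sensible". They impose axioms on the notions themselves and obtain two kinds of results. First, every notion satisfying certain axioms refines PJR+ or EJR+. Second, PJR+ and EJR+ are the finest lower quota extensions whose violations are certified by cohesive groups satisfying a further axiom, namely *merge-proofness* or *individual discontentment*, respectively. They also give an always satisfiable notion, near perfect representation (NPR), that is finer than EJR+ and fails only individual discontentment among the axioms characterizing EJR+.

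Since PJR+ satisfies their first set of axioms, these axioms cannot guarantee more for *every* accepted committee. A voting rule, however, needs only *one* good committee. We therefore ask: does every always satisfiable notion that obeys the axioms accept some committee that goes beyond PJR+, or beyond EJR+?

### 1.1 Our Contribution

We call two notions *compatible* if every instance has a committee satisfying both. We study compatibility with *admissible* notions (Definition 1).

In Section 3, we locate exactly where compatibility ends for claims made by cohesive groups of at most $n/2$ voters. If a monotone, cohesiveness-based notion grants even one such claim beyond PJR+, then it is incompatible with some admissible notion (Theorem 6). Under independence of approval swaps, the boundary moves to EJR+, and a single admissible notion conflicts with all such claims (Theorem 7). Neither theorem uses merge-proofness or individual discontentment. The size restriction cannot be dropped altogether (Observation 9).

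The notions constructed there use the whole electorate as a witness. In Section 4, we require cohesive witnesses. We show that an admissible notion can still force a loss of order $k$ on every voter (Theorem 10), which is the largest possible order. A simple notion in the style of justified representation forces a loss of order $k/\log k$, using only groups that deserve $O(\log k)$ seats (Theorem 11). Finally, once individual discontentment is removed from the characterization of EJR+, the remaining axioms admit no finest always satisfiable notion (Corollary 13).

| Further axioms on an admissible notion | Consequence |
|---|---|
| none | can conflict with any given monotone, cohesive minority claim beyond PJR+ (Theorem 6) |
| swap-independent | can conflict with all such swap-independent claims beyond EJR+ (Theorem 7), or with the core (Example 1) |
| cohesiveness-based | can force utility $\le 3$ where $k-1$ is possible for all voters (Theorem 10) |
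| both of the above | can conflict with NPR and core+ (Theorem 12) |
| cohesiveness-based, with individual discontentment or merge-proofness | accepts every EJR+ committee (Dong and Peters, 2026) |

*Table 1. Overview of the results.*

### 1.2 Related Work

*Axioms for proportionality notions.* Our closest predecessor is Dong and Peters (2026), from whom we take all axioms. They prove that the axioms are independent by exhibiting notions that differ from PJR+ and EJR+. We need a stronger separation, in which two always satisfiable notions accept disjoint sets of committees.

*Strong notions.* Core+ implies the core, EJR+, and NPR (Becker et al., 2026), and coincides with the frugal Lindahl priceability of Gölz and Yaghoubizade (2026). Skowron (2026) gives a strengthening of EJR+ that the core does not imply. Our results show that no always satisfiable notion, including core+, refines all admissible ones.

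*Incompatibilities.* Perfect representation conflicts with EJR (Sánchez-Fernández et al., 2017) and with Pareto optimality (see Lackner and Skowron, 2023). From it we borrow the idea of demanding a rigid committee whenever one is available. Perfect representation is a condition on the whole electorate, and the main difficulty in Theorem 10 is to let a cohesive group certify a similar demand. Other conflicts are known for overrepresentation notions (Baychkov et al., 2026) and in a model with candidate qualities (Boehmer et al., 2026).

*Greedy rules.* Our existence proofs adapt the greedy justified candidate rule (Brill and Peters, 2023) and the greedy cohesive rule with its completion by payments (Bredereck et al., 2019; Peters et al., 2021). The notions in Sections 4.2 and 4.3 are inspired by the latter rule and by majoritarian portioning (see Brill et al., 2024).

## 2 Approval-Based Multiwinner Voting

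### 2.1 Notation and Definitions

An *instance* $\mathcal I=(N,A,C,k)$ consists of voters $N=[n]=\{1,\dots,n\}$, a finite candidate set $C$, ballots $A_i\subseteq C$, and a positive integer $k\le|C|$. The *support* of a candidate $c$ is $N_c=\{i:c\in A_i\}$. A *committee* is a set $W$ of $k$ candidates. Its members are *winners*, and all other candidates are *losers*. The *utility* of voter $i$ is $u_i(W)=|A_i\cap W|$.

A *group* is a nonempty set $S\subseteq N$. It is a *minority* if $|S|\le n/2$. A *common loser* of $S$ is a loser approved by all its members. We write
$$\Gamma_W(S)=W\cap\bigcup_{i\in S}A_i,\qquad q(s)=\lfloor sk/n\rfloor,$$
and call $q(|S|)$ the *quota* of $S$.

In a *party-list instance*, the candidates are partitioned into parties, and each ballot is one party. Any two supports are then equal or disjoint. A committee satisfies *lower quota* if each party $P$ with $s$ voters obtains at least $\min(|P|,q(s))$ seats.

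### 2.2 Proportionality Notions and Axioms

A *proportionality notion* $f$ assigns to each instance a set $f(\mathcal I)$ of accepted committees. It is *always satisfiable* if this set is never empty. It *refines* $g$, written $f\subseteq g$, if $f(\mathcal I)\subseteq g(\mathcal I)$ for all $\mathcal I$. Two notions are *compatible* if $f(\mathcal I)\cap g(\mathcal I)\neq\emptyset$ for all $\mathcal I$, and *incompatible* otherwise.

Three notions impose a condition on every group $S$ that has a common loser:

- **PJR+:** $|\Gamma_W(S)|\ge q(|S|)$.
- **EJR+:** some member of $S$ has utility at least $q(|S|)$.
- **NPR:** the average utility in $S$ exceeds $q(|S|)-1$.

*EJR* requires that a group with quota at least $\ell$ and at least $\ell$ commonly approved candidates has a member with utility at least $\ell$. A committee $W$ is in the *core* if there are no group $S$ and set $T\subseteq C$ with $|T|\le q(|S|)$ and $u_i(T)>u_i(W)$ for all $i\in S$.

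We now recall the axioms of Dong and Peters. A notion is a *lower quota extension* if, on party-list instances, it accepts exactly the committees satisfying lower quota. Each of the next four axioms requires an accepted committee $W$ to stay accepted under a change of the instance.

- *Monotonicity:* voters add approvals for winners.
- *Independence of losers:* a loser is deleted.
- *Robustness to fully satisfied voters:* some voters $i$ replace their ballots by subsets of $A_i\cap W$.
- *Independence of approval swaps* (*swap-independence*): ballots change, but all sets $A_i\setminus W$ and all utilities stay the same.

Consider two instances with the same $n$ and $k$. A *local embedding* of $(S,W)$ into $(\hat S,\hat W)$ consists of a bijection $\pi:S\to\hat S$ and an injection
$$\sigma:W\cup\bigcup_{i\in S}A_i\to\hat W\cup\bigcup_{i\in\hat S}\hat A_i$$
such that $\sigma(W)=\hat W$, and $c\in A_i$ if and only if $\sigma(c)\in\hat A_{\pi(i)}$.

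A *witness function* of $f$ assigns to each instance and committee a set of groups, called *witnesses*. It must satisfy two conditions: a committee is rejected exactly if there is a witness against it, and local embeddings map witnesses to witnesses. A notion with a witness function is *witness-based*. It is *cohesiveness-based* if it comes with a witness function under which every witness has a common loser.

**Definition 1 (Admissibility).** A notion is *admissible* if it is an always satisfiable, witness-based lower quota extension that satisfies monotonicity, independence of losers, and robustness to fully satisfied voters.

We use the following known facts.

**Proposition 1** (Dong and Peters, 2026, Sections 3 and 4, Appendices C and D). *Every admissible notion refines PJR+, and every swap-independent one refines EJR+. The notions PJR+, EJR+, and NPR are admissible and cohesiveness-based, with the violating groups as witnesses. The last two are swap-independent.*

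## 3 Conflicts Beyond PJR+ and EJR+

In this section, we first describe a way of building admissible notions. We use it to single out one prescribed outcome in a symmetric instance, and then choose this outcome so that a given stronger notion rejects it. Two short proofs are deferred to Appendix A.

### 3.1 Constructing Admissible Notions

All our notions add further witnesses to PJR+ or EJR+.

**Definition 2 (Complaint System).** A *complaint system* specifies, for each instance and committee, which groups *complain*, subject to four conditions.

- (C1) Local embeddings map complaining groups to complaining groups.
- (C2) Every member of a complaining group approves a loser.
- (C3) A complaining group still complains after approvals for winners are deleted.
- (C4) In a party-list instance, no group complains against a committee satisfying lower quota.

**Lemma 2.** *Fix a complaint system and a base notion, either PJR+ or EJR+. Let $f$ accept the committees that satisfy the base notion and receive no complaint. If $f$ is always satisfiable, then it is admissible. It is cohesiveness-based if every complaining group has a common loser. It is swap-independent if the base notion is EJR+ and approval swaps do not affect complaints.*

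An *$r$-shape* is a list $H=(X_1,\dots,X_k)$ of $r$-element subsets of $N$. The *degree* of a voter is the number of sets in the list that contain her. We call $H$

- *P-feasible* if every group $Y$ with $|Y|\le r$ meets at least $q(|Y|)$ of the sets;
- *E-feasible* if every such group has a member of degree at least $q(|Y|)$.

An instance is *$r$-complete* if no candidate has more than $r$ supporters, and every set of $r$ voters is the support of at least $2k+1$ candidates.

**Lemma 3.** *Fix $n$, $k$, and an $r$-shape $H$ with $2\le r<n$.*

*(a) If $H$ is P-feasible, there is an admissible notion that, in $r$-complete instances with these $n$ and $k$, accepts only committees whose supports form $H$, up to renaming voters and reordering winners.*

*(b) If $H$ is E-feasible, there is a swap-independent admissible notion that, in these instances, accepts only committees whose utility vector is a permutation of the degree vector of $H$.*

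*Proof.* Use the base notion PJR+ for (a) and EJR+ for (b). Say that a committee *matches* $H$ if it has the property in the respective statement. In instances with the given $n$ and $k$, let the group $N$ complain against $W$ if

1. every set of $r$ voters is the support of at least $k+1$ losers,
2. $\sum_i u_i(W)\le rk$, and
3. $W$ does not match $H$.

There are no other complaints. In an $r$-complete instance, the first two conditions hold for every committee, so only matching committees are accepted.

**Part 1: Axioms.** Conditions (C1) and (C2) are immediate. For (C3), deleting an approval for a winner pushes the total utility below $rk$, whereas a matching committee has total utility exactly $rk$. For (C4), since $2\le r<n$, the first condition requires two distinct supports that intersect. In case (b), approval swaps do not affect complaints.

**Part 2: Satisfiability.** Consider any instance with the given $n$ and $k$. If some set of $r$ voters is the support of at most $k$ candidates, no complaint is possible, and any EJR+ committee is accepted. So assume that each such set is the support of at least $k+1$ candidates.

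If no candidate has more than $r$ supporters, choose a committee with supports $X_1,\dots,X_k$. It matches $H$, and it satisfies the base notion because $H$ is feasible.

Otherwise, let $d$ have more than $r$ supporters. We first find an EJR+ committee containing $d$. Its existence is known (see Dong and Peters, 2026, Footnote 6), and we include the argument. Start with $W=\{d\}$. In phases $\ell=k,\dots,1$, repeat the following while possible: choose an unelected $c$ and a group $Y\subseteq N_c$ of at least $\ell n/k$ voters with utility below $\ell$, elect $c$, and charge $1/|Y|$ to each member of $Y$.

A voter whose last charge occurs in phase $\ell$ is charged at most $\ell$ times, and at most $\ell-1$ times if she approves $d$. Each of her charges is at most $k/(\ell n)$. So every voter pays at most $k/n$, and the supporters of $d$ pay strictly less. Hence at most $k-1$ candidates are added. Filling the remaining seats arbitrarily gives an EJR+ committee.

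Every group $Y$ of at most $r$ voters has a common loser, so it now has a member with utility at least $q(|Y|)$. Replace each winner with fewer than $r$ supporters by an unelected candidate whose support has size $r$ and contains the old support. No utility decreases, and groups of more than $r$ voters keep the same common losers. The new committee therefore satisfies EJR+. It contains $d$, and all winners have at least $r$ supporters. Its total utility thus exceeds $rk$, and there is no complaint. Lemma 2 completes the proof. ∎

This already yields a conflict with the core.

**Example 1.** Let $n=k=7$ and $r=4$. Form $H$ by adding voters $6$ and $7$ to each of the pairs
$$\{1,5\},\ \{2,4\},\ \{2,5\},\ \{3,4\},\ \{3,4\},\ \{3,5\},\ \{4,5\}.$$
The degrees are $(1,2,3,4,4,7,7)$, so $H$ is E-feasible. By Lemma 3, a swap-independent admissible notion forces these utilities, up to renaming, in a $4$-complete instance. Voters $1,\dots,5$ can afford two candidates with support $\{1,3,4,5\}$ and three with support $\{2,3,4,5\}$. This gives them utilities $(2,3,5,5,5)$, so no accepted committee is in the core.

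For the general results, we need two further tools. The first extends a pattern on a minority to a shape.

**Lemma 4.** *Let $r=\lfloor n/2\rfloor$ and $|S|\le r$. Let $Y_1,\dots,Y_k\subseteq S$ be such that each voter lies in at most $q(r)$ of these sets. Then there is an $r$-shape with $X_j\cap S=Y_j$ for all $j$, in which every voter outside $S$ has degree at least $q(r)$.*

*Proof.* Order $N\setminus S$ cyclically. Fill $Y_1,\dots,Y_k$ up to size $r$ one after another, always taking the next voter in this order. No set receives a voter twice, since $|N\setminus S|\ge r$. The number of insertions is at least
$$rk-|S|\,q(r)\ge(n-|S|)\,q(r),$$
so we complete at least $q(r)$ rounds. ∎

The second tool moves a witness into a complete instance. For $\mathcal I_0=(N,A,C,k)$ and $r=\lfloor n/2\rfloor\ge1$, define $\mathcal K(\mathcal I_0)$ to have the same $N$ and $k$, and to consist of $|C|+2k+1$ candidates with support $Y$ for each group $Y$ of at most $r$ voters. This instance is $r$-complete.

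**Lemma 5.** *Let $g$ be monotone and witness-based, and let the minority $S$ be a witness against $W_0$ in $\mathcal I_0$. Let $W$ be a committee in $\mathcal K(\mathcal I_0)$, and let $\pi:S\to N$ be injective. Then $g$ rejects $W$ in each of the following cases.*

*(a) There is a bijection $\sigma:W_0\to W$ such that, for all $i\in S$, every winner approved by $\pi(i)$ lies in $\sigma(A_i\cap W_0)$.*

*(b) The notion $g$ is swap-independent, and $u_{\pi(i)}(W)\le u_i(W_0)$ for all $i\in S$.*

*Proof.* Suppose that $g$ accepts $W$. In case (b), fix any bijection $\sigma:W_0\to W$. For each $i\in S$, change the set of winners approved by $\pi(i)$ to $\sigma(A_i\cap W_0)$. The committee stays accepted, by monotonicity in case (a), and by monotonicity and swap-independence in case (b).

Now extend $\sigma$. Map each loser $c$ of $\mathcal I_0$ that has a supporter in $S$ to a loser with support $\pi(N_c\cap S)$. There are enough copies to do this injectively. We obtain a local embedding, so $\pi(S)$ is a witness against $W$, a contradiction. ∎

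### 3.2 The Boundary at PJR+

We can now show that no cohesive minority claim beyond PJR+ is safe from conflict.

**Theorem 6.** *Let $g$ be monotone and cohesiveness-based. Suppose that, in some instance, a minority is a witness of $g$ against a committee satisfying PJR+. Then $g$ is incompatible with some admissible notion.*

*Proof.* Let $S$ be such a witness against $W_0=\{c_1,\dots,c_k\}$ in $\mathcal I_0$. Put $r=\lfloor n/2\rfloor$ and $\mathcal K=\mathcal K(\mathcal I_0)$. Every subgroup of $S$ has a common loser in $\mathcal I_0$.

If $r=1$, then $S$ is a single voter, whose utility is at least $q(1)$. Every committee in $\mathcal K$ has total utility $k$, so it gives some voter utility at most $q(1)$. Lemma 5(a) then yields $g(\mathcal K)=\emptyset$, and we are done.

Let $r\ge2$. For each $i\in S$, choose $B_i\subseteq A_i\cap W_0$ of size $\min(u_i(W_0),q(r))$. Apply Lemma 4 to the sets $Y_j=\{i\in S:c_j\in B_i\}$, and call the resulting shape $H$.

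We claim that $H$ is P-feasible. Let $Y$ be a group with $|Y|\le r$. If some member has degree at least $q(r)$, there is nothing to show. Otherwise, $Y\subseteq S$ and $B_i=A_i\cap W_0$ for all $i\in Y$. Then $Y$ meets exactly $|\Gamma_{W_0}(Y)|$ sets of $H$, and this number is at least $q(|Y|)$ by PJR+.

Let $f$ be the notion from Lemma 3(a), and let $W\in f(\mathcal K)$. There are a permutation $\pi$ of $N$ and a bijection $\sigma:W_0\to W$ such that $\sigma(c_j)$ has support $\pi(X_j)$. For $i\in S$, voter $\pi(i)$ approves exactly the winners in $\sigma(B_i)$. By Lemma 5(a), $g$ rejects $W$. ∎

### 3.3 The Boundary at EJR+

Under swap-independence, only utilities matter. Since EJR+ permits a unique smallest sorted utility vector for a cohesive group, a single notion suffices.

**Theorem 7.** *There is a swap-independent admissible notion $f^*$ with the following property. Let $g$ be monotone, swap-independent, and cohesiveness-based. If, in some instance, a minority is a witness of $g$ against a committee satisfying EJR+, then $g$ is incompatible with $f^*$.*

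*Proof.* For each $n\ge4$ and each $k$, put $r=\lfloor n/2\rfloor$. Apply Lemma 4 to the voter set $[r]$ and the sets $Y_t=\{j\in[r]:q(j)\ge t\}$ for $t\in[k]$. In the resulting shape, voter $j\le r$ has degree $q(j)$, and every other voter has degree at least $q(r)$. A group of $s\le r$ voters contains a voter with index at least $s$, so the shape is E-feasible.

The complaints in Lemma 3(b) concern only one pair $(n,k)$. We may therefore add the complaints for all these shapes to EJR+ simultaneously. Let $f^*$ be the resulting swap-independent admissible notion.

Let the minority $S=\{i_1,\dots,i_s\}$ be a witness of $g$ against an EJR+ committee $W_0$ in $\mathcal I_0$, and let $\mathcal K=\mathcal K(\mathcal I_0)$. If $n\le3$, then $g(\mathcal K)=\emptyset$ as in the proof of Theorem 6. Otherwise, sort $S$ by nondecreasing utility. Applying EJR+ to $\{i_1,\dots,i_j\}$ gives
$$u_{i_j}(W_0)\ge q(j)\qquad\text{for all }j\in[s].$$
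Every $W\in f^*(\mathcal K)$ has $s$ distinct voters with utilities $q(1),\dots,q(s)$. By Lemma 5(b), $g$ rejects $W$. ∎

For instance, let $k=2\ell$ and $n=Qk$ for an integer $Q\ge2$. In an $(n/2)$-complete instance, every committee accepted by $f^*$ leaves a group with quota $\ell$ and a common loser at average utility $(\ell-1)/2+1/Q$. This is the least that EJR+ permits, and about half of what NPR demands.

Together with Proposition 1, the two theorems give exact characterizations.

**Corollary 8.** *Let $g$ be a monotone, cohesiveness-based notion whose witnesses are all minorities.*

*(a) The notion $g$ is compatible with every admissible notion if and only if $\mathrm{PJR+}\subseteq g$.*

*(b) If $g$ is swap-independent, it is compatible with every swap-independent admissible notion if and only if $\mathrm{EJR+}\subseteq g$.*

Some restriction on the size of witnesses is needed in all three statements.

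**Observation 9.** *There is a monotone, swap-independent, cohesiveness-based notion that rejects an EJR+ committee and is compatible with every admissible notion.*

## 4 Conflicts Between Cohesiveness-Based Notions

The complaints used so far are raised by the whole electorate, which need not agree on any candidate. One might hope that conflicts disappear once all witnesses are cohesive. They do disappear if the witnesses also satisfy merge-proofness or individual discontentment, since a lower quota extension then accepts every EJR+ committee (Dong and Peters, 2026, Sections 4.1 and 4.2). In this section, we show what can happen without these two axioms.

### 4.1 A Linear Loss for Every Voter

**Theorem 10.** *There is a cohesiveness-based admissible notion $f$ such that, for every $k\ge4$, some instance with $k(k+1)$ voters has the following properties.*

*(a) Every committee accepted by $f$ gives every voter utility at most $3$.*

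*(b) Some committee gives every voter utility at least $k-1$.*

*(c) Some group with quota at least $k-2$ commonly approves at least $k$ candidates.*

*In particular, $f$ is incompatible with EJR, and hence with EJR+ and the core.*

The linear gap is optimal. Suppose that some committee gives every voter positive utility. One of its members then has at least $n/k$ supporters, so every PJR+ committee gives some voter positive utility. This voter cannot improve by a factor larger than $k$.

The idea is to let an almost unanimous group insist that winners draw support from all parts of the group. Different groups may divide the voters into parts in different ways. The definition below ensures that any such disagreement can be used to silence all complaints.

*Proof.* Complaints arise only when $k\ge4$ and $n=k(k+1)$. For a candidate $c$, put $M_c=N\setminus N_c$.

A *grid* is a set $S$ of $k^2$ voters arranged in $k$ rows and $k$ columns. It is *supported* by $D\subseteq C$ if each of the following sets equals $N_c\cap S$ for some $c\in D$: the set $S$ itself, the set $S\setminus R$ for each row $R$, and each column.

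A candidate $c$ *misses* a row $R$ if $R\subseteq M_c$. It is *heavy* for the grid if $|M_c\cap S|\le2k$ and it misses at most one row. A group $S$ complains if it can be arranged as a grid that is supported by the losers and satisfies:

- (G1) at least two rows are each missed by some winner;
- (G2) every heavy winner misses a row, and no two heavy winners miss the same row.

Let $f$ add these complaints to PJR+.

**Part 1: Axioms.** The definition refers only to approvals within $S$ and to the existence of certain losers, one of which is a common loser. This gives (C1) and (C2). Deleting approvals for winners preserves (G1). A winner that is heavy afterwards was heavy before, so it misses the same single row as before. This preserves (G2), and (C3) follows. Finally, a supported grid requires two distinct supports that intersect, which gives (C4).

**Part 2: Satisfiability.** We begin with a claim.

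*Claim.* If the members of a set $V$ of at most $k$ candidates can be assigned pairwise disjoint sets of $k$ supporters each, then $V$ extends to a PJR+ committee.

While seats remain and some unelected candidate has $k$ unassigned supporters, elect it and assign these supporters to it. Then fill the committee arbitrarily. Every loser has at most $k$ unassigned supporters, because only $k$ voters remain unassigned if all seats received an assignment. A group $Y$ with a common loser and $|\Gamma_W(Y)|=j$ thus has size at most $jk+k<(j+1)n/k$. This proves the claim.

Call a candidate $b$ *broad* if $|M_b|\le k$. The common loser of a complaining group is broad. Moreover, a broad winner is heavy for every grid. Hence (G2) implies:

$(*)$ For each broad winner $b$, the set $M_b$ is a row, and distinct broad winners give distinct rows.

If there are at most $k$ broad candidates, elect all of them and apply the claim. This is possible because each has at least $k^2$ supporters. No broad loser remains, so nobody complains.

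If some broad $b$ has $|M_b|<k$, or if two distinct broad candidates $b,b'$ have $M_b\cap M_{b'}\ne\emptyset$, elect these one or two candidates and apply the claim. By $(*)$, nobody complains.

In the remaining case, there are exactly $k+1$ broad candidates $b_0,\dots,b_k$. The sets $M_x:=M_{b_x}$ partition $N$ into *blocks* of size $k$. Every grid supported by $C$ has voter set $N\setminus M_x$ for some $x$. We distinguish two cases.

*Case 1: Some grid supported by $C$ has a row $R$ that is not a block.* Let its voter set be $N\setminus M_x$. There is a candidate $d$ with $R\subseteq M_d\subseteq R\cup M_x$. It is not broad, since $R$ is not a block. Choose a block $M_z$ that meets $R$, so $z\ne x$. Each of $b_x,b_z,d$ has at least $k^2-k\ge3k$ supporters. By the claim, some PJR+ committee contains all three.

Suppose that some grid satisfies (G2) for this committee. By $(*)$, both $M_x$ and $M_z$ are rows of this grid. Since $|M_d|\le2k$, the winner $d$ either misses two rows or is heavy. In both cases it misses a row other than $M_x$, because $b_x$ is heavy and misses $M_x$. This row lies in $M_d\setminus M_x=R$, so it equals $R$. But $R$ meets the row $M_z$ without being equal to it, a contradiction.

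*Case 2: Every row of every grid supported by $C$ is a block.* If there is no such grid, take any PJR+ committee. Otherwise, fix one, with voter set $N\setminus M_x$, and elect $k$ candidates that realize its columns. By the claim, this committee satisfies PJR+. Each winner has a supporter in every block other than $M_x$. Hence (G1) fails for every supported grid.

By Lemma 2, $f$ is admissible and cohesiveness-based.

**Part 3: The instance.** The voters are the pairs in $\{0,\dots,k\}\times[k]$, and $M_x=\{x\}\times[k]$. There are three kinds of candidates.

| Candidate | Support | Copies |
|---|---|---|
| $b_x$, for $0\le x\le k$ | $N\setminus M_x$ | $1$ |
| $d_{xy}=d_{yx}$, for $x\ne y$ | $N\setminus(M_x\cup M_y)$ | $k+1$ |
| $p_j$, for $j\in[k]$ | $\{0,\dots,k\}\times\{j\}$ | $k+1$ |

The committee $\{b_1,\dots,b_k\}$ proves (b). The copies of $d_{01}$ have $k(k-1)\ge(k-2)(k+1)$ supporters, which proves (c).

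For (a), let $W$ be accepted. Form a multigraph on $\{0,\dots,k\}$ with a loop at $x$ if $b_x\in W$, and with an edge $xy$ for each elected copy of $d_{xy}$. Let $Z$ be the set of vertices incident with a loop or an edge. We show that $|Z|\le1$.

Suppose that $|Z|\ge2$. There are $k+1$ vertices and at most $k$ edges, counting loops, so some component is a tree. Choose $x\notin Z$ if possible, and otherwise choose $x$ in a tree component. Either way, the component of $x$ is a tree and $|Z\setminus\{x\}|\ge2$.

In particular, $b_x$ is a loser. So the natural grid on $N\setminus M_x$ is supported by the losers, and it satisfies (G1). No copy of $p_j$ is heavy, since $k^2-k>2k$. No copy of $d_{yz}$ with $y,z\ne x$ is heavy, since it misses two rows. Every heavy winner is thus some $b_y$ or a copy of some $d_{xy}$, and it misses the row $M_y$. Two heavy winners with the same $y$ would create a loop or parallel edges in the component of $x$. So (G2) holds and the grid complains, a contradiction.

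Hence $W$ contains no copy of any $d_{xy}$ and at most one $b_x$. Suppose that there are three indices $j$ for which no copy of $p_j$ is elected. Choose a loser $b_x$. Its $3k$ supporters in these three columns approve at most one winner in total, although $q(3k)\ge2$. This contradicts PJR+. So $W$ contains copies of at least $k-2$ different $p_j$. Every voter disapproves at least $k-3$ of them, which proves (a). ∎

### 4.2 Small Witnesses

The previous notion relies on very large witnesses. Almost the same loss can be caused by small groups, under a simple notion that is defined uniformly for all instances. It asks that voters be represented by *slates* of winners that they approve entirely.

**Definition 3 (Slate Justified Representation).** For a partition $\Pi$ of $W$ into slates, let $v_i(\Pi)$ be the size of the largest slate contained in $A_i$, or $0$ if there is none. Let $a(S)$ be the number of common losers of a group $S$. The partition *serves* $S$ if
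$$|\{i\in S:v_i(\Pi)<j\}|<jn/k\qquad\text{for all integers }1\le j\le a(S).$$
A committee satisfies *slate justified representation (SJR)* if it satisfies PJR+ and each group is served by some partition.

**Theorem 11.** *SJR is admissible and cohesiveness-based. For every $k\ge100$, there is an instance in which some committee gives every voter utility $\lfloor k/2\rfloor$, while every SJR committee gives every voter utility at most $10\lceil2\log_2k\rceil$. This remains true if only groups with quota at most $10\lceil2\log_2k\rceil$ have to be served.*

*Proof.* Let a group complain if no partition serves it.

**Part 1: Axioms.** A complaining group has a common loser, which gives (C2). Local embeddings preserve the values $v_i$ under corresponding partitions and do not decrease $a(S)$. This gives (C1). Deleting approvals for winners cannot increase any $v_i$, which gives (C3).

For (C4), a group $S$ with a common loser belongs to a party that is not fully elected. Under lower quota, this party has $t\ge q(|S|)$ winners. Put them into one slate, so that $v_i=t$ for all $i\in S$. This serves $S$, because $|S|<jn/k$ for all $j>t$.

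**Part 2: Satisfiability.** Give each voter a budget of $k/n$, and let each candidate cost $1$. In phases $j=k,\dots,1$, repeat the following while possible: if at least $jn/k$ voters who have not yet paid commonly approve $j$ unelected candidates, they buy these as a slate and share the cost equally. Afterwards, while the supporters of some unelected candidate have at least $1$ left in total, they buy it. At most $k$ candidates are bought. Fill the committee arbitrarily, and make every winner added after the phases a singleton slate.

Let $j\le k$. A voter with $v_i<j$ had not paid by the end of phase $j$. So fewer than $jn/k$ such voters can have $j$ common losers. For $j>k$, the condition in Definition 3 is trivial. Thus the partition serves every group.

A group $S$ with a common loser has less than $1$ left and has spent at most $|\Gamma_W(S)|$. Therefore $|S|k/n<|\Gamma_W(S)|+1$, which is PJR+. Lemma 2 now applies.

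**Part 3: The instance.** Put
$$s=\lceil2\log_2k\rceil,\qquad\ell=5s,\qquad h=\lfloor(k-1)/\ell\rfloor.$$
Since $k\ge100$, we have $\ell<k$ and $h\ge1$. The candidates form disjoint sets $B,P_1,\dots,P_h$, with $|B|=k$ and $|P_t|=2k$. The voters form $h$ districts. For each $X\subseteq B$ of size $\lfloor k/2\rfloor$, district $t$ has one voter with ballot $P_t\cup X$. The committee $B$ gives every voter utility $\lfloor k/2\rfloor$.

Each district $S$ satisfies $\ell n/k\le(1-1/k)|S|$ and has quota at most $k/h\le2\ell$. Any $j$ given members of $B$ are jointly approved by at most a $2^{-j}$ fraction of $S$.

Let $\Pi$ be a partition of a committee $W$ that serves district $t$, denoted by $S$. Note that $a(S)\ge k$. We show that $|W\cap P_t|\ge\ell$. Suppose otherwise. Only slates inside $B\cup P_t$ can be approved by members of $S$, so we ignore all others. Call a slate *diffuse* if it contains at least $s$ members of $B$. The fraction of $S$ that approves some diffuse slate is at most $k2^{-s}\le1/k$.

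By the condition for $j=\ell$, more than $|S|/k$ voters of $S$ have $v_i\ge\ell$. Hence some slate $T$ of size at least $\ell$ is not diffuse. It contains a member of $B$, so at most half of $S$ approves it. It also contains at least $\ell-s+1$ members of $P_t$, which leaves at most $s-2$ for all other slates. Every other slate that is not diffuse therefore has size at most $2s-3$.

Consequently, the number of voters in $S$ with $v_i<2s$ is at least
$$\Big(\frac12-\frac1k\Big)|S|\ \ge\ \frac25\cdot\frac{\ell n}{k}\ =\ \frac{2sn}{k}.$$
This contradicts the condition for $j=2s$.

So every $P_t$ receives at least $\ell$ seats, and each voter has utility at most $k-(h-1)\ell\le2\ell$. ∎

### 4.3 Adding Independence of Approval Swaps

A swap-independent admissible notion refines EJR+, so it cannot conflict with EJR+. It can still conflict with NPR, even if it is cohesiveness-based.

**Theorem 12.** *There is a cohesiveness-based, swap-independent admissible notion that is incompatible with NPR and with core+.*

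*Proof.* Complaints arise only when $n\ge6$ and $k=tn$ for an integer $t$. A group of exactly $n-2$ voters complains if it has at least $k$ common losers and at least three of its members have utility below its quota $(n-2)t$. Let $f$ add these complaints to EJR+.

**Part 1: Axioms.** Conditions (C1)–(C3) are immediate, and approval swaps do not affect complaints. In a party-list instance, lower quota gives every member of such a group utility at least $(n-2)t$. This proves (C4).

**Part 2: Satisfiability.** If no $n-2$ voters commonly approve $k$ candidates, any EJR+ committee is accepted. Otherwise, fix such a group $S_0=N\setminus\{a,b\}$, and let $Z$ be the set of all candidates it commonly approves. We build a committee in four steps, always electing an eligible candidate with the most supporters.

1. For each $i\in\{a,b\}$: while $u_i<2t$, elect a further member of $Z\cap A_i$, if there is one.
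2. While $\max(u_a,u_b)<2t$, elect a further member of $A_a\cap A_b$, if there is one.
3. For each $i\in\{a,b\}$: while $u_i<t$, elect a further member of $A_i$, if there is one.
4. Fill the remaining seats from $Z$.

Step 1 elects at most $4t$ candidates. If Step 2 elects $s\le2t$ candidates, then Step 3 elects at most $2\max(t-s,0)$. Together, Steps 2 and 3 thus elect at most $2t$. Since $6t\le k\le|Z|$, the procedure yields a committee. Voters in $S_0$ can only disapprove winners from Steps 2 and 3. So only $a$ and $b$ can have utility below $(n-2)t$, and nobody complains.

To verify EJR+, let $Y$ have a common loser $c$. We need a member of $Y$ with utility at least $|Y|t$.

- If $Y\subseteq\{a,b\}$, Step 2 or Step 3 provides one.
- If $Y$ meets $S_0$ and $|Y|\le n-2$, any member of $Y\cap S_0$ works.
- If $|Y|=n-1$ and $a,b\in Y$, then $c$ was eligible throughout Steps 2 and 3. Each winner from these steps is therefore disapproved by at most one voter. Among any two members of $Y\cap S_0$, one disapproves at most $t$ winners.
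- If $Y=N\setminus\{b\}$, then $c\in Z\cap A_a$, so $u_a\ge2t$ after Step 1. Steps 2 and 3 then elect at most $t$ candidates, and any member of $S_0$ works. The case $Y=N\setminus\{a\}$ is symmetric.
- If $Y=N$, then $c$ was always eligible, so all winners are approved unanimously.

By Lemma 2, $f$ has the required axiomatic properties.

**Part 3: The instance.** Let $n=9$ and $t=36$. Split the voters into a set $L$ of four and a set $R$ of five. For each $(i,j)\in L\times R$, introduce $2k$ candidates with support $N\setminus\{i,j\}$.

Let $W$ be accepted by $f$, and put $\delta_v=k-u_v(W)$. These values sum to $9t$ over $L$, and also over $R$. Choose $i\in L$ and $j\in R$ with the smallest values, so that $\delta_j\le9t/5$. The group $S=N\setminus\{i,j\}$ has quota $7t$ and at least $k$ common losers. If $\delta_i>2t$, all three voters in $L\setminus\{i\}$ have utility below $7t$, and $S$ complains. So $\delta_i\le2t$, and the average utility in $S$ is
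$$\frac{63t-(18t-\delta_i-\delta_j)}{7}\ \le\ 7t-\frac{t}{35}\ <\ 7t-1.$$
Hence $W$ violates NPR. It also violates core+, which gives every group $S$ with a common loser an average utility of at least $q(|S|)-1$ (Becker et al., 2026, Theorem 3.2 and Proposition 3.3). ∎

Both NPR and the notion above belong to the class in the next statement, and no always satisfiable notion refines both.

**Corollary 13.** *There is no finest notion among the always satisfiable, monotone, swap-independent, cohesiveness-based lower quota extensions. Moreover, no voting rule satisfies all of them.*

## 5 Discussion, Limitations, and Future Work

Our results add a reason to regard PJR+ and EJR+ as canonical. For monotone claims by cohesive minorities, they are exactly what can be granted without ruling out another admissible notion, in the absence and presence of swap-independence, respectively. At the same time, admissibility is a weak test of quality. Even with cohesive witnesses, it allows notions that harm every voter by a factor of order $k$. We offer our notions as counterexamples and do not recommend them for use.

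Three limitations remain. Firstly, Theorems 6 and 7 cover witnesses of at most $n/2$ voters, and Observation 9 shows that they fail for witnesses of $n$ voters. We do not know the exact threshold.

Secondly, these theorems assume that the stronger claim is cohesiveness-based. Example 1 handles the core, but we have no general result for other notions. For instance, is full justified representation (Peters et al., 2021) compatible with every swap-independent admissible notion?

Thirdly, the conflict in Theorem 12 is quantitatively small. Without cohesive witnesses, the average utility of a group with quota $\ell$ can be forced down to about $\ell/2$. We leave open how low a cohesiveness-based, swap-independent admissible notion can force it.

## References

H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. 2017. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2).

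A. Baychkov, M. Lackner, J. Maly, O. Nardi, and J. Peters. 2026. Beyond lower quota: Avoiding overrepresentation in multi-winner voting. arXiv:2606.19968.

P. Becker, M. Greger, and D. Peters. 2026. Existence of the core in approval-based committee elections. arXiv:2609.11912.

N. Boehmer, C. Dong, L. Kreisel, and M. Utke. 2026. Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830.

R. Bredereck, P. Faliszewski, A. Kaczmarczyk, and R. Niedermeier. 2019. An experimental view on committees providing justified representation. In *Proceedings of IJCAI*.

M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, and K. Wilker. 2024. Approval-based apportionment. *Mathematical Programming* 203.

M. Brill and J. Peters. 2023. Robust and verifiable proportionality axioms for multiwinner voting. In *Proceedings of ACM EC*. arXiv:2302.01989.

C. Dong and J. Peters. 2026. An axiomatic analysis of proportionality notions in approval-based multiwinner voting. arXiv:2605.04612.

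P. Gölz and H. Yaghoubizade. 2026. Approval-based apportionment: Like portioning, approximately like committee voting. arXiv:2608.27605.

M. Lackner and P. Skowron. 2023. *Multi-Winner Voting with Approval Preferences*. Springer.

D. Peters, G. Pierczyński, and P. Skowron. 2021. Proportional participatory budgeting with additive utilities. In *Proceedings of NeurIPS*.

L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. A. Fisteus, P. Basanta Val, and P. Skowron. 2017. Proportional justified representation. In *Proceedings of AAAI*.

P. Skowron. 2026. Robust proportionality axioms for additive utilities. arXiv:2610.15516.

## A Missing Proofs

*Proof of Lemma 2.* Take as witnesses the groups that violate the base notion, together with the complaining groups. By Proposition 1 and (C1), this is a witness function of $f$. The base notion is a lower quota extension, so (C4) shows that $f$ is one as well.

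If approvals for winners are added to an accepted committee, the base notion remains satisfied. By (C3), a complaint afterwards would have been a complaint before. So $f$ is monotone.

A witness that exists after deleting a loser embeds into the original instance by the identity maps. This proves independence of losers.

Now let some voters restrict their ballots to winners. Every member of a witness in the new instance approves a loser, by (C2) or by the definition of the base notion. The witness thus consists of voters with unchanged ballots, and it embeds into the original instance. This proves robustness to fully satisfied voters.

The last two statements follow from the corresponding properties of the base notion. ∎

*Proof of Observation 9.* Let $g$ reject $W$, with witness $N$, exactly if at least $k$ losers are approved unanimously and some voter has utility below $k$. This notion is monotone, swap-independent, and cohesiveness-based. For $n=k=2$, take winners with supports $\{1,2\}$ and $\{1\}$, and two unanimously approved losers. This committee satisfies EJR+, but $g$ rejects it.

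Let $f$ be admissible, and let $\mathcal I$ be an instance. If fewer than $k$ candidates are approved unanimously, then $g$ accepts every committee. Otherwise, let $U$ consist of $k$ such candidates. Then $g$ accepts $U$, and we show that $f$ does too.

Replace each candidate of $\mathcal I$ by $k+1$ copies, and choose a committee $W$ that $f$ accepts in the new instance. Let all voters approve all members of $W$. By monotonicity, $W$ stays accepted. Every candidate of $\mathcal I$ has a losing copy, so any witness against $U$ would embed locally to give a witness against $W$. Hence $U\in f(\mathcal I)$. ∎
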